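# Trajectory Switching and Constant Restriction for Multi-Period Mixed-Integer Linear Programming with Controllable Agents

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study Mixed-Integer Linear Programs (MILPs) in which $N$ agents share $m$ resources in each of $T$ periods. Decomposition methods round a convexified problem with restricted resources, and the known general restrictions grow with $T$ or with $N$. Suppose that each agent's consumption and cost per period have range at most one, and that it can pass from any of its feasible trajectories to any other within $\tau\ge1$ periods. We prove that a restriction of order $\tau m$ then guarantees feasibility in every period, for all $N$ and $T$. For $m\ge 3$ this order is optimal. The result rests on a dynamic Shapley–Folkman theorem, valid for arbitrary data. A fractional schedule with $r$ linear outputs per period can be replaced by one with the same outputs in which, at every single step, the number of agents that are fractional or switch exceeds the original variation by only $O(r)$. The proof uses Brouwer's theorem and does not give a polynomial-time algorithm.**

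## I. Introduction

Unit commitment, demand response and mixed-integer predictive control all require many agents to share a few resources over a long horizon. The usual approach to such MILPs is to convexify the local sets, reduce the available resources by a *restriction*, and round the solution of the convex problem. The restriction determines both which instances can be handled and how much optimality is lost.

In [2], the Shapley–Folkman lemma [5] is used to obtain a restriction proportional to the number $S$ of coupling constraints, and in [3] the restriction is tuned iteratively. In [1] and [4], primal decomposition gives a smaller factor of proportionality, and [1] solves the convex problem in finite time over asynchronous networks. Approximate versions of the lemma are studied in [6]. For agents of unit range, the vector balancing theorem of [7], which extends [8], gives the order $\sqrt S$, and independent rounding [9] gives $\sqrt{N\log S}$. With $m$ resources and $T$ periods we have $S=mT$, so all these bounds deteriorate with the horizon.

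A controllable agent can switch between trajectories, which these methods do not exploit. However, a switch causes a transient, so hard constraints allow only a few switches *at the same time*. If every agent mixes two trajectories with equal weights, the Hobby–Rice theorem [10] bounds the total number of switches by the number of constraints, but it lets them occur simultaneously. In [11], the number of recolorings is bounded, with logarithmic factors, in a different model where vectors arrive and leave.

This paper makes three contributions.

- We prove a dynamic Shapley–Folkman theorem (Theorem 4.3). With $r$ outputs per period, it needs $O(r)$ additional switching or fractional agents at every step, independently of $N$ and $T$.
- For agents with unit range and transients of total size $\tau$ (Assumption 2.1), we deduce that a restriction $O(\tau m+\sqrt m)$ suffices (Theorem 4.5). A matching lower bound holds for integer $\tau\ge1$ and $m\ge3$ (Theorem 5.2).
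- We extend the first result to data revealed with a finite preview (Proposition 4.7).

The simplest case is, to our knowledge, already new. For any sequence of subsets of a finite set, there is a sequence of two-colorings such that the $t$-th coloring splits the $t$-th subset evenly up to an absolute constant, and consecutive colorings differ on an absolutely bounded number of elements.

Several ideas in the proof have earlier sources. Combining a price fixed point with a generic perturbation that limits ties is a technique from equilibrium theory, see [12]. Starting intervals at extrema of partial sums is the idea of the cycle lemma [13]. Our final halving argument adapts those of [14] and [15]. The main new step is a recursion in which one fixed point chooses both the switches and the time available for them.

Section II describes the problem. Section III introduces the rounding scheme, and Section IV analyzes it and proves the main theorems. Section V gives worst-case examples.

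## II. Problem Set-up and Convexification

For $T\ge2$, consider the MILP

$$
\begin{aligned}
\min_{x_1,\dots,x_N}\quad & \sum_{i=1}^N\sum_{t=1}^T c_i(t)^\top x_i\\
\text{subj. to}\quad & \sum_{i=1}^N A_i(t)x_i\le b(t), && t\in\{1,\dots,T\},\\
& x_i\in X_i, && i\in\{1,\dots,N\}.
\end{aligned}\tag{1}
$$

Here $b(t)\in\mathbb R^m$, and $X_i$ is a nonempty compact mixed-integer set whose points are the feasible trajectories of agent $i$. The *output* of a trajectory in period $t$ is
$$w_i(t,x)=\big(A_i(t)x,\ c_i(t)^\top x\big)\in\mathbb R^{m+1}.$$

*Assumption 2.1:* There are numbers $\kappa_0,\kappa_1,\ldots\ge0$ with sum at most $\tau$ such that, for all $i$ and all $x,x'\in X_i$:

(i) $\|w_i(t,x)-w_i(t,x')\|_\infty\le1$ for all $t$;

(ii) for every $s\in\{2,\dots,T\}$, some $x''\in X_i$ satisfies $w_i(t,x'')=w_i(t,x)$ for $t<s$, and $\|w_i(t,x'')-w_i(t,x')\|_\infty\le\kappa_{t-s}$ for $t\ge s$. □

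Part (i) fixes the units. With $\kappa_0=\dots=\kappa_{\tau-1}=1$, part (ii) is controllability in $\tau$ steps in the behavioral sense [16]. It covers on/off units with minimum dwell times. A geometric sequence covers stable linear systems with freely chosen discrete inputs. An agent with a quota over the whole horizon may instead need $\tau$ of order $T$.

### A. Preliminaries on Restriction and Rounding

Given a scalar $\sigma\ge0$, the restricted convex problem of [1]–[4] is

$$
\begin{aligned}
J(\sigma)=\min_{z_1,\dots,z_N}\quad & \sum_{i=1}^N\sum_{t=1}^T c_i(t)^\top z_i\\
\text{subj. to}\quad & \sum_{i=1}^N A_i(t)z_i\le b(t)-\sigma\mathbf 1, && t\in\{1,\dots,T\},\\
& z_i\in\operatorname{conv}(X_i), && i\in\{1,\dots,N\}.
\end{aligned}\tag{2}
$$

We seek a small $\sigma$ for which every feasible point of (2) can be rounded to a feasible point of (1). Within a single period we will use the following result.

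*Proposition 2.2 ([7], Theorem 1.5):* Let $Y_1,\dots,Y_N\subseteq[-1,1]^r$ be finite sets with $0\in\sum_i\operatorname{conv}(Y_i)$. Then there are $y_i\in Y_i$ with $\|\sum_i y_i\|_\infty\le22\sqrt r$. □

## III. A Rounding Scheme with Few Simultaneous Switches

We first recast rounding as a scheduling problem. We then describe a recursive scheme for its binary case, and a local rule used by the scheme.

### A. Reformulation as a Scheduling Problem

Let agent $i$ have a finite set $K_i$ of labels, and let $\Delta_i$ be the probability simplex on $K_i$. For $r\ge1$, let $a_i(t)\in\mathbb R^{r\times|K_i|}$ be arbitrary matrices.

A *schedule* $p$ consists of points $p_i(t)\in\Delta_i$. Its output in period $t$ is $\sum_i a_i(t)p_i(t)$. It is *pure* if all the $p_i(t)$ are vertices.

For $t<T$, agent $i$ is *settled* at step $t$ if $p_i(t)=p_i(t+1)$ and this point is a vertex. Define
$$
U_t(p)=\#\{i: i\text{ is not settled at step }t\},\qquad
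V_t(p)=\frac12\sum_{i=1}^N\|p_i(t+1)-p_i(t)\|_1 .
$$
Our goal is a schedule $q$ with the same outputs as $p$ and with $U_t(q)\le V_t(p)+O(r)$ for every $t$.

### B. Chain Refinement: Description and Discussion

In the binary case, the data are matrices $G_1,\dots,G_T\in\mathbb R^{r\times n}$ and a point $\bar u\in[0,1]^n$. A point $u\in[0,1]^n$ is *valid* on a set $I$ of periods if $G_tu=G_t\bar u$ for all $t\in I$. Put
$$
D(u,v)=n-\#\{i: u_i=v_i\in\{0,1\}\}.
$$
We will use three properties that follow directly from this definition.

- $D(u,u)$ counts the fractional coordinates of $u$. Both $D(u,u)$ and $\|u-v\|_1$ are at most $D(u,v)$.
- Changing only fractional coordinates of $u$ cannot increase $D(u,v)$.
- $D$ is symmetric and lower semicontinuous.

A *chain* on an interval of periods is a partition of it into consecutive nonempty intervals $I_0,\dots,I_{Q-1}$, together with points $u^0,\dots,u^Q$, such that for every $k$
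$$
u^k\text{ and }u^{k+1}\text{ are valid on }I_k,\qquad D(u^k,u^{k+1})\le64r\,(|I_k|+5).\tag{3}
$$

> **Procedure: Chain Refinement**
>
> **Initialization:** Take a vertex $u$ of the polytope of points valid on $\{1,\dots,T\}$. Form the chain with one interval and $u^0=u^1=u$.
>
> **Evolution:** While some interval has length at least 4:
>
> 1. **Select** a longest interval $I_k$.
> 2. **Reduce** each of $u^k$ and $u^{k+1}$. Replace it by a vertex of the polytope of points that keep its integer coordinates and are valid on its adjacent intervals.
> 3. **Replace** $I_k$ by a chain on $I_k$, from $u^k$ to $u^{k+1}$, with at least two intervals (Lemma 4.1).
>
> **Output:** $u(t)=u^k$ for $t\in I_k$.

The difficulty is to preserve the constant in (3). Each refinement creates new switches, which could accumulate over the levels of the recursion. To prevent this, we split an interval of length $L$ into about $L/2$ pieces. The inherited switches are divided equally among the pieces, whatever their lengths, so each piece receives $O(r)$ of them. The new switches may cluster, but a piece containing many of them is made long. Since the lengths determine which equations the intermediate points must satisfy, lengths and switches have to be found together.

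### C. Local Response to Prices

The next lemma gives a continuous response to prices. It earns almost as much as a given monotone plan, and it departs from a monotone binary plan in few places.

*Lemma 3.1:* Let $n,R,d\ge1$ be integers and let $\varepsilon>0$. Let $B:\mathbb R^{n\times R}\to\mathbb R^E$ be linear, and let $y\in[0,1]^{n\times R}$ have nondecreasing rows. Let $\mathcal M$ be the set of $\mu\in[-1,1]^E$ with at most $d$ nonzero entries. There are continuous maps $\xi:\mathcal M\to[0,1]^{n\times R}$ and $\alpha_0,\dots,\alpha_R:\mathcal M\to[0,\infty)$ such that, at every $\mu\in\mathcal M$:

(i) $\mu^\top B(\xi-y)\ge-\varepsilon$;

(ii) $\sum_{k=0}^R\alpha_k\le3d$;

(iii) with the convention $\xi_{i,0}=0$ and $\xi_{i,R+1}=1$, for each $k\in\{0,\dots,R\}$ all but at most $\alpha_k$ indices $i$ satisfy
$$(\xi_{i,k},\xi_{i,k+1})\in\{(0,0),(0,1),(1,1)\}.\qquad\square$$

*Proof:* Write $\mu^\top B\xi=\sum_{i,k}g_{ik}\xi_{ik}$, where $g$ is linear in $\mu$. For $s\in[0,R]$ define
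$$
H_i(s)=\int_s^R g_{i,\lceil s'\rceil}\,ds',\qquad H_i^\star=\max_{s\in[0,R]}H_i(s).
$$
The maximum is attained at an integer. Row $i$ of $y$ is a convex combination of the step vectors $(\mathbf 1[k>c])_{k=1}^R$, with $c\in\{0,\dots,R\}$. Hence
$$
\sum_k g_{ik}y_{ik}\le H_i^\star.\tag{4}
$$

*Step 1: few near ties.* Let $\varepsilon'=\varepsilon/(2n(R+1))$. For constants $\eta_{ic}\in[0,\varepsilon']$, with $c\in\{0,\dots,R\}$, define the gaps
$$
\gamma_{ic}(\mu)=\max_{c'\in\{0,\dots,R\}}\big(H_i(c')+\eta_{ic'}\big)-H_i(c)-\eta_{ic}.
$$
Suppose that at least $n+d+1$ gaps vanish at some $\mu\in\mathcal M$. Choose one zero gap $(i,c_i)$ for each $i$, and $d+1$ further zero gaps $(i,c)$. For the latter,
$$
\eta_{ic}-\eta_{ic_i}=H_i(c_i)-H_i(c).
$$
The left sides define a surjective linear map from $\eta$ to $\mathbb R^{d+1}$. The right sides lie in a subspace of dimension at most $d$, determined by the chosen pairs and the support of $\mu$. Thus $\eta$ lies in one of finitely many proper subspaces. Fix $\eta$ outside their union.

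Now at most $n+d$ gaps vanish at each $\mu$. Since the gaps are continuous and $\mathcal M$ is compact, there is $\delta\in(0,\varepsilon']$ such that at most $n+d$ gaps are below $2\delta$ at each $\mu$. At least $n$ gaps vanish, so
$$
\text{at most } d\text{ gaps lie in }(0,2\delta).\tag{5}
$$

*Step 2: the maps.* Associate with $(i,c)$ the segment $[c,e_{ic}]$, where
$$
e_{ic}=c+(R+2)\max\{0,\,1-\gamma_{ic}/\delta\}.
$$
Let $\Omega_i$ be the union of those segments of index $i$ that have positive length. Let $\xi_{ik}$ be the length of $\Omega_i\cap[k-1,k]$. A zero gap gives $e_{ic}\ge R+2$, so this formula also agrees with the convention for $k=0$ and $k=R+1$. With $\psi(s)=\min\{1,\max\{0,2-|s|\}\}$, put
$$
\alpha_k=\sum_{i,c}\psi(\gamma_{ic}/\delta)\,\psi(e_{ic}-k).
$$
All these maps are continuous.

*Step 3: the three properties.* A zero gap contributes nothing to $\alpha_0,\dots,\alpha_R$, and neither does a gap of at least $2\delta$. Since $\sum_{k\in\mathbb Z}\psi(e-k)=3$ for every $e$, (5) gives (ii).

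A segment of positive length ending in $[k-1,k+1]$ contributes 1 to $\alpha_k$. Suppose that index $i$ has no such segment. Since segments start at integers, $\xi_{i,k}$ and $\xi_{i,k+1}$ are binary. Moreover, a segment covering $[k-1,k]$ also covers $[k,k+1]$. This gives (iii).

Let $[c_1,f_1],\dots,[c_h,f_h]$ be the components of $\Omega_i$ from left to right, where $h\le R+1$. The last one contains $R$. Each $c_j$ has gap below $\delta$, so $H_i(c_j)\ge H_i^\star-2\varepsilon'$. Therefore
$$
\sum_k g_{ik}\xi_{ik}=\sum_{j<h}\big(H_i(c_j)-H_i(f_j)\big)+H_i(c_h)\ge H_i^\star-2(R+1)\varepsilon'.
$$
Summing over $i$ and using (4) gives (i). ∎

## IV. Analysis of the Rounding Scheme

We begin by showing that the replacement step is always possible.

*Lemma 4.1:* Let $I$ be an interval of length $L\ge4$. Let $u,v$ be valid on $I$, with
$$
D(u,u)\le2rL,\qquad D(v,v)\le2rL,\qquad D(u,v)\le64r(L+5).
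$$
Then there is a chain on $I$ from $u$ to $v$ with $\lfloor L/2\rfloor$ intervals. □

*Proof:* Assume $I=\{1,\dots,L\}$. A point $\xi$ is valid at $t\in I$ exactly when $G_t(\xi-u)=0$.

We hold fixed, and omit from the notation, all coordinates with $u_i=v_i\in\{0,1\}$. If none remain, any partition works. By reflecting coordinates, and changing the signs of the corresponding columns, we may assume $u\le v$. Then every integer coordinate of $u$ is 0, and every integer coordinate of $v$ is 1.

Set $Q=\lfloor L/2\rfloor$, $R=Q-1$ and $y^k=u+\frac kQ(v-u)$. The matrix $y$ with columns $y^1,\dots,y^R$ has nondecreasing rows. Since $L+5\le5Q$ for $L\ge4$,
$$
\mathbf 1^\top(y^{k+1}-y^k)=\frac{\|v-u\|_1}{Q}\le320r.\tag{6}
$$

*Step 1: lengths and equations.* Let
$$
\Lambda=\Big\{(\ell_0,\dots,\ell_R)\in\mathbb R^Q:\ \ell_k\ge1,\ \sum_k\ell_k=L\Big\},\qquad s_k=\sum_{j<k}\ell_j .
$$
For a matrix $\xi$ with columns $\xi^1,\dots,\xi^R$, let $B\xi$ list two kinds of entries. Each entry $j$ has a weight $\omega_j(\ell)\in[0,1]$ that is continuous on $\Lambda$.

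- The entries of $G_t\xi^k$, for $t\in I$ and $1\le k\le R$, have weight $\max\{0,\,1-2\operatorname{dist}(t,[s_{k-1},s_{k+1}])\}$.
- The sums $\mathbf 1^\top\xi^k$, for $1\le k\le R$, have weight 1.

The open interval $(t-\frac12,t+\frac12)$ contains at most one point $s_k$. Hence each $t$ has positive weight for at most three values of $k$. In total, at most $3rL+R\le4rL$ weights are positive.

Apply Lemma 3.1 with $d=4rL$ and $0<\varepsilon<1$. Put $\beta_k=\alpha_k+2rL$ for $k\in\{0,R\}$, and $\beta_k=\alpha_k$ otherwise. Then $\sum_k\beta_k\le16rL$.

*Step 2: the fixed point.* Given $(\ell,\lambda)\in\Lambda\times[-1,1]^E$, let $\mu_j=\omega_j(\ell)\lambda_j$, so that $\mu\in\mathcal M$. Let $F=B(\xi(\mu)-y)$, and define
$$
\ell'_k=1+\frac{\beta_k(\mu)}{32r}+\theta,\qquad
\lambda'_j=\Pi_{[-1,1]}\big(\lambda_j-\omega_j(\ell)F_j\big).
$$
Here $\Pi$ denotes projection, and $\theta$ is chosen so that $\sum_k\ell'_k=L$. We have $\theta\ge0$, because $Q+\sum_k\beta_k/(32r)\le L$.

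This is a continuous map of a compact convex set into itself, so it has a fixed point by Brouwer's theorem. At that point, $\lambda_j=-\operatorname{sign}(F_j)$ whenever $\omega_jF_j\ne0$. Lemma 3.1(i) therefore gives
$$
\sum_j\omega_j|F_j|=-\mu^\top F\le\varepsilon.\tag{7}
$$

*Step 3: the chain.* At the fixed point, put $I_k=\mathbb Z\cap(s_k,s_{k+1}]$, $\xi^0=u$ and $\xi^Q=v$. The sets $I_0,\dots,I_R$ partition $I$, and $|I_k|\ge\lfloor\ell_k\rfloor\ge1$. Consequently,
$$
\beta_k\le32r(\ell_k-1)\le32r|I_k|.\tag{8}
$$
Each $y^k$ is valid on $I$. By (7), $\xi^k$ and $\xi^{k+1}$ therefore satisfy the equations of every $t\in I_k$ up to $\varepsilon$.

Call index $i$ *regular* at $k$ if $(\xi_i^k,\xi_i^{k+1})$ is $(0,0)$, $(0,1)$ or $(1,1)$. At most $\beta_k$ indices are irregular. This follows from Lemma 3.1(iii), because $u$ and $v$ each differ from the convention used there in at most $2rL$ coordinates.

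By (6) and (7), $\mathbf 1^\top(\xi^{k+1}-\xi^k)\le320r+\varepsilon$. A regular index that changes contributes 1 to this sum, and an irregular index contributes at least $-1$. Thus at most $320r+\varepsilon+\beta_k$ regular indices change. Using (8),
$$
D(\xi^k,\xi^{k+1})\le320r+\varepsilon+2\beta_k\le64r(|I_k|+5)+\varepsilon .
$$
Since $D$ is an integer and $\varepsilon<1$, the last term can be dropped.

Finally, let $\varepsilon\to0$ along a subsequence on which the partition is constant and the points converge. The limit points are valid on their intervals. They satisfy (3) by lower semicontinuity. ∎

*Corollary 4.2:* For any $G_1,\dots,G_T\in\mathbb R^{r\times n}$ and $\bar u\in[0,1]^n$, there are $u(1),\dots,u(T)\in[0,1]^n$ with $G_tu(t)=G_t\bar u$ for all $t$, and
$$
D\big(u(t),u(t+1)\big)\le512r\qquad\text{for all }t<T.\qquad\square
$$

*Proof:* A vertex of the intersection of a face of the cube with $h$ hyperplanes has at most $h$ fractional coordinates. The initial point therefore has $D(u,u)\le rT$, and (3) holds.

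Suppose that the selected interval has length $L$. Its neighbors are no longer, so the reduction leaves at most $2rL$ fractional coordinates in each endpoint. It also preserves (3). Hence Lemma 4.1 applies.

Every iteration increases the number of intervals, so the procedure stops. At that time all lengths are at most 3, and (3) gives the bound $64r\cdot8=512r$. ∎

### A. Main Results

We now pass to arbitrary label sets and time-varying schedules.

*Theorem 4.3 (Dynamic Shapley–Folkman theorem):* For all matrices $a_i(t)$ with $r$ rows and every schedule $p$, there is a schedule $q$ such that $\operatorname{supp}q_i(t)\subseteq\operatorname{supp}p_i(t)$ and
$$
\sum_{i=1}^Na_i(t)q_i(t)=\sum_{i=1}^Na_i(t)p_i(t)\quad(t\le T),\qquad
U_t(q)\le V_t(p)+1024(r+1)\quad(t<T).\quad\square
$$

*Proof:* For each agent, take a Markov chain with marginals $p_i(t)$ in which consecutive labels are maximally coupled. This gives a probability distribution on the finite set of pure schedules. Its mean is $p$, and the expectation of $U_t$ is $V_t(p)$.

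Suppose first that all probabilities are multiples of $2^{-h}$. We can then represent the distribution by a list of $2^h$ schedules. We repeatedly halve this list while preserving its average output.

Write the current list as $f^1,g^1,\dots,f^M,g^M$. Let $\chi_{it}(f)$ be 1 if agent $i$ is not settled at step $t$ in $f$, and 0 otherwise, with $\chi_{iT}=0$. Apply Corollary 4.2 with $r+1$ rows, coordinates indexed by pairs $(l,i)$, the point $\bar u=\frac12\mathbf 1$, and columns
$$
\begin{pmatrix}a_i(t)\big(f_i^l(t)-g_i^l(t)\big)\\ \chi_{it}(f^l)-\chi_{it}(g^l)\end{pmatrix}.
$$
Define $M$ new schedules by
$$
q_i^l(t)=u_{li}(t)f_i^l(t)+\big(1-u_{li}(t)\big)g_i^l(t).
$$
The first $r$ rows show that the average output is unchanged.

If $u_{li}(t)=u_{li}(t+1)\in\{0,1\}$, then
$$\chi_{it}(q^l)=u_{li}(t)\chi_{it}(f^l)+\big(1-u_{li}(t)\big)\chi_{it}(g^l).$$
There are at most $512(r+1)$ other pairs $(l,i)$. Hence the last row gives
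$$
\frac1M\sum_lU_t(q^l)\le\frac1{2M}\sum_l\big(U_t(f^l)+U_t(g^l)\big)+\frac{512(r+1)}M .
$$
Use this for $M=2^{h-1},\dots,2,1$. One schedule remains, and the increments sum to less than $1024(r+1)$. No step introduces a label outside $\operatorname{supp}p_i(t)$.

For general probabilities, approximate the distribution by dyadic ones without enlarging its support, and take a convergent subsequence of the resulting schedules. The outputs are continuous and $U_t$ is lower semicontinuous, so the limit has the stated properties. ∎

*Corollary 4.4:* Suppose that any two columns of each $a_i(t)$ are at $\ell_\infty$ distance at most 1. Then every schedule $p$ can be rounded to a pure schedule with the following properties. In every period, its output differs from that of $p$ by at most $22\sqrt r$ in each component. At every step $t$, at most $V_t(p)+1024(r+1)$ agents change label. □

*Proof:* Take $q$ from Theorem 4.3. Separately for each $t$, apply Proposition 2.2 to
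$$Y_i=\{a_i(t)(\mathbf e_j-q_i(t)):\ j\in\operatorname{supp}q_i(t)\},$$
where $\mathbf e_j$ is the vertex of label $j$. An agent that is settled at a step of $q$ receives the same label on both sides of that step. ∎

We can now return to MILP (1).

*Theorem 4.5:* Let Assumption 2.1 hold, and set
$$
\sigma^\star=1024\,\tau\,(m+2)+22\sqrt{m+1}.
$$

(i) For all $z_i\in\operatorname{conv}(X_i)$ there are $x_i\in X_i$ such that
$$
\Big\|\sum_{i=1}^N\big(w_i(t,x_i)-w_i(t,z_i)\big)\Big\|_\infty\le\sigma^\star\qquad\text{for every }t.
$$

(ii) If (2) is feasible with $\sigma=\sigma^\star$, then (1) has a feasible point of cost at most $J(\sigma^\star)+T\sigma^\star$.

(iii) If (2) is feasible with $\sigma=\zeta\ge\sigma^\star$, then this cost is at most $J(0)+T\sigma^\star(1+N/\zeta)$. □

*Proof:* Write each $z_i$ as a finite convex combination of points of $X_i$. Use these points as labels, their outputs as the columns of $a_i(t)$, and their weights as a constant schedule. Corollary 4.4 with $r=m+1$ gives a pure schedule with error at most $22\sqrt{m+1}$ and at most $1024(m+2)$ switches per step.

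To construct $x_i$, start from the trajectory of the first label and process the switches in time order. When a new label begins at time $s$, apply Assumption 2.1(ii) to the trajectory built so far and the trajectory of the new label. This leaves all earlier outputs unchanged.

If the agent's last switch up to time $t$ occurred at $s$, its output at $t$ is therefore within $\kappa_{t-s}$ of that of its current label. If it has not switched, the two are equal. The sum of these deviations over the agents is at most $1024(m+2)\tau$, which proves (i).

Part (ii) follows by applying (i) to an optimal solution of (2).

For (iii), combine a point feasible for $\sigma=\zeta$, with weight $\sigma^\star/\zeta$, and an optimal point for $\sigma=0$. The result is feasible for $\sigma=\sigma^\star$. The costs of the two points differ by at most $NT$, so $J(\sigma^\star)\le J(0)+NT\sigma^\star/\zeta$. ∎

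The value $J(0)$ is a lower bound on the optimal cost of (1). Hence, if $\tau\ge1$ and the margin $\zeta$ is proportional to $N$, the loss per agent and period is $O(\tau m/N)$, uniformly in $T$. We do not need the solution of (2) to be unique.

The constants have not been optimized. On short horizons, or when each agent has a trajectory of nearly minimal consumption, the restriction of [1] can be smaller.

*Remark 4.6 (Use over a network):* Suppose that each agent knows its block of a solution of (2), for instance from the algorithm of [1] under the assumptions made there. The agents can flood their identifiers, together with the weights and output sequences of their labels. On a jointly strongly connected digraph, everyone receives these data in finite time. All agents then select the lexicographically first pure schedule satisfying Corollary 4.4, and each constructs its own $x_i$. The selection is a finite search, for which we claim no polynomial bound. □

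### B. Limited Preview

Theorem 4.3 uses the data of the whole horizon. It also yields a receding-horizon version.

*Proposition 4.7:* For every integer $W\ge1$, there is a deterministic rule that chooses $q(t)$ using only the data $a_i(t'),p_i(t')$ with $t'\le t+2W$. It has the output and support properties of Theorem 4.3, and
$$
U_t(q)\le2V_t(p)+\frac NW+3072(r+1)\qquad\text{for all }t<T.\qquad\square
$$

*Proof:* Extend the data constantly outside $\{1,\dots,T\}$, and put $t_k=1+kW$. Let $g^k$ be given by Theorem 4.3 on the window $[t_{k-1},t_{k+1}]$.

On $[t_k,t_{k+1}]$, consider a problem with two labels per agent, with outputs $a_i(t)g_i^k(t)$ and $a_i(t)g_i^{k+1}(t)$. Give the second label weight $(t-t_k)/W$. This schedule has the same outputs as $p$, and its variation is $N/W$ per step. Apply Theorem 4.3 to it, obtaining $\pi$, and set
$$
q_i(t)=\pi_{i1}(t)\,g_i^k(t)+\pi_{i2}(t)\,g_i^{k+1}(t).
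$$
The support property gives $q(t_k)=g^k(t_k)$ and $q(t_{k+1})=g^{k+1}(t_{k+1})$, so consecutive windows agree. An agent settled in $g^k$, $g^{k+1}$ and $\pi$ is settled in $q$, and adding the three bounds gives the claim. Only data up to $t_{k+2}\le t+2W$ are used. ∎

The rounding in Corollary 4.4 acts on each period separately, so it applies to this rule as well.

## V. Worst-Case Examples

We first show that the order $r$ of the number of switches cannot be reduced by allowing any fixed error.

*Lemma 5.1:* For every integer $r\ge1$ and every $C\ge0$, there are $N$, $T$ and matrices $G_t\in\{\pm1\}^{r\times N}$ with the following property. Every sequence $\nu(t)\in\{\pm1\}^N$ with $\|G_t\nu(t)\|_\infty\le C$ for all $t$ has more than $rT/4$ sign changes in total. □

*Proof:* Take $T=N\ge r$, and choose all entries independently and uniformly. The number of sequences with at most $rN/4$ sign changes is at most
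$$
2^N\sum_{j\le rN/4}\binom{N^2}{j}\le2^N(4eN/r)^{rN/4}.
$$
A sum of $N$ random signs takes any given value with probability at most $N^{-1/2}$. A fixed sequence thus satisfies all $rN$ inequalities with probability at most $((2C+1)N^{-1/2})^{rN}$. The expected number of these sequences that succeed is at most
$$
\big(2(2C+1)(4e)^{1/4}N^{-1/4}\big)^{rN},
$$
which is below 1 for large $N$. ∎

*Theorem 5.2:* For all integers $\tau\ge1$ and $m\ge3$, there is an instance satisfying Assumption 2.1 for which (2) is feasible with $\sigma=\tau m/16$, but (1) is infeasible. □

*Proof:* Put $r=\lfloor(m-1)/2\rfloor\ge m/4$, and take the matrices of Lemma 5.1 with $C=3\sigma$. Agent $i$ has binary variables $x_i^+(t),x_i^-(t)$, subject to
$$
x_i^+(t)+x_i^-(t')\le1\qquad\text{whenever }|t-t'|\le\tau .
$$
Its mode is $h_i(t)=x_i^+(t)-x_i^-(t)\in\{-1,0,1\}$, and it must be idle for $\tau$ periods to reverse its sign. All costs are zero. The coupling constraints in period $t$ are
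$$
\pm\tfrac12G_th(t)\le\sigma\mathbf 1,\qquad \sum_i\big(1-x_i^+(t)-x_i^-(t)\big)\le\sigma,
$$
together with $0\le\sigma$ if $m$ is even.

Assumption 2.1 holds, because $\tau$ idle periods connect any two trajectories. The midpoint of the two constant nonzero modes makes every left side zero, so (2) is feasible.

Suppose that (1) has a feasible point. Replace each idle mode by the agent's latest nonzero mode. If there is none, use its first nonzero mode, or $+1$ if it is always idle. At most $\sigma$ agents are idle in each period, so the resulting signs satisfy $\|G_t\nu(t)\|_\infty\le3\sigma$.

By Lemma 5.1 there are more than $rT/4$ sign changes. Each is preceded by its own $\tau$ idle periods. Hence
$$\sigma T>\tau rT/4\ge\tau mT/16,$$
which contradicts the choice of $\sigma$. ∎

The term $N/W$ in Proposition 4.7 is also necessary for deterministic rules. Take $r=1$, and two equally weighted labels per agent with opposite outputs. If a rule chooses the signs $\nu(t)$, an adversary can set $G_{t+2W+1}=\nu(t)^\top$, since this row has not yet been revealed. Keeping the error at most $C$ then requires at least $(N-C)/2$ switches within $2W+1$ steps.

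## VI. Conclusions

For agents with unit range that are controllable in $\tau\ge1$ steps, and for $m\ge3$, we showed that the smallest restriction valid for all horizons and numbers of agents is $\Theta(\tau m)$. The upper bound follows from a Shapley–Folkman theorem that controls fractional and switching agents at every step. Its proof keeps switches from accumulating by choosing prices and interval lengths in a single fixed point. It remains open whether the same bound can be attained in polynomial time, and how small the constants can be made.
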